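\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Outlier eigenvalues of large dimensional Spearman's rank correlation matrices with heavy-tailed components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalues of Spearman's rank correlation matrix when $p/n\to y\in(0,\infty)$ and the observations have the form $\Sigma^{1/2}OZ$. Here $\Sigma$ is a well-conditioned correlation matrix, $O$ is a uniformly random rotation common to all observations, and $Z$ has i.i.d.\ continuous symmetric components with tail index $\alpha$. For $\alpha>2$, the population Spearman matrix and the bulk of the spectrum are asymptotically those of Gaussian data. The largest eigenvalue, however, follows a staircase: unless $2/(\alpha-2)$ is a positive integer, it is asymptotic to an explicit level indexed by $\lfloor 2/(\alpha-2)\rfloor$. The levels involve the Gaussian population matrices of both Spearman and Kendall. We also find the growth exponent of the number of outliers, and show that trimming based on the ranks alone removes them. For regularly varying tails with $0<\alpha<2$, the largest eigenvalue is asymptotic to $3y\log n/\log\log n$. This is the fastest growth that a bounded population Spearman matrix allows.
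\end{abstract}

\section{Introduction}

In high dimensional data analysis, an eigenvalue of a correlation matrix that lies above the bulk is usually read as a factor. For the sample covariance matrix this reading needs a finite fourth moment, since otherwise the largest eigenvalue of pure noise is unbounded \cite{BSY}. Spearman's rank correlation matrix is a standard remedy, and it has been proposed for counting factors in heavy-tailed data \cite{QLY}. It is therefore important to know how far ranks protect the top of the spectrum.

For independent features the protection is complete, because the law of the ranks does not depend on the margins. In this case Bai and Zhou \cite{BZ} obtained the Mar\v{c}enko--Pastur law, Bao et al.\ \cite{BLPZ} and Chen and Wang \cite{CW} studied linear spectral statistics, and Bao \cite{Bao} proved the Tracy--Widom limit. For a Gaussian copula with correlation matrix $\Sigma$, Mitra and Zhang \cite{MZ} gave spectral norm bounds. Wu and Wang \cite{WW} showed that the limiting spectral distribution (LSD) is then the generalized Mar\v{c}enko--Pastur law with population matrix $(6/\pi)\arcsin(\Sigma/2)$; see \cite{LWW} for Kendall's matrix. Bouchaud et al.\ \cite{BBES} found the LSD for scale mixtures.

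Wu and Wang illustrate robustness with Cauchy features, which they make dependent through a Gaussian copula. The heavy tails then belong to the margins only, and ranking erases them. The usual way to create dependence in random matrix theory is to mix independent components linearly. For Gaussian variables the two constructions agree. For heavy-tailed variables, mixing moves the tails into the copula.

In this paper, we locate the top of Spearman's spectrum in the linear model, for symmetric components and a uniformly chosen square root of a well-conditioned $\Sigma$. Ranking caps the effect of one extreme value, but extreme values of the same component in different observations add up. For tail index $\alpha>2$, this makes the largest eigenvalue a step function of $\alpha$, with possible jumps at $4,3,8/3,5/2,\ldots$. We compute the steps and the exponent of the number of outliers. For regularly varying tails with $\alpha<2$, the largest eigenvalue diverges at an explicit rate, although the population matrix stays bounded.

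The closest earlier work is that of Li et al.\ \cite{LLLXZ}. They found a staircase, caused by collisions of large entries, for Pearson's correlation matrix with heavy-tailed entries, and they also treat critical tails. Our steps come from the same kind of collision. In our problem, however, each entry is a nonlinear function of all components, $\Sigma$ is general, and the ranking matrix has neither independent rows nor independent columns. For infinite variance, Heiny and Yao \cite{HY} found the LSD of Pearson's matrix. Guionnet and Piccolo \cite{GP} found the LSD of a nonlinear random matrix with heavy-tailed weights and conjectured that its support is unbounded; Theorem~\ref{thm2} contains the analogous statement for Spearman's matrix. The local laws and edge limits for nonlinear data in \cite{FMPW,MFM} assume that quadratic forms concentrate. They do not cover the outliers studied here, since for $\alpha<4$ some rank vectors have squared length close to $3p$ instead of $p$.

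Section~\ref{sec2} introduces the model and replaces ranks by scores. Section~\ref{sec3} states the main results, and Section~\ref{sec4} discusses them and gives the trimming rule. The proofs are in the Appendix.

\section{Spearman's matrix for independent components}\label{sec2}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the Frobenius norm. For a symmetric matrix $H$, let $\lambda_1(H)$ be its largest eigenvalue, $N(H,t)$ the number of its eigenvalues above $t$, and $F^H$ its empirical spectral distribution. The functions $\sign$ and $\arcsin$, and all score functions, act entrywise. The abbreviation w.h.p.\ means with probability tending to one.

Let $X_i=(x_{i1},\ldots,x_{ip})^\top$, $i\le n$, be the observations, and let $r_{ij}$ be the rank of $x_{ij}$ among $x_{1j},\ldots,x_{nj}$. The ranking matrix and Spearman's matrix are
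\[
R=(R_1,\ldots,R_n)^\top=\Big(\sqrt{\tfrac{12}{n^2-1}}\,\big(r_{ij}-\tfrac{n+1}{2}\big)\Big)_{n\times p},\qquad \brho_n=\frac1nR^\top R .
\]
We make the following assumptions.
\begin{itemize}
\item[(A1)] $p/n\to y\in(0,\infty)$.
\item[(A2)] $\Sigma$ is a correlation matrix with eigenvalues in $[1/C_0,C_0]$, for a constant $C_0$.
\item[(A3)] $X_i=AZ_i$ with $A=\Sigma^{1/2}O$. The components $z_{il}$ of the $Z_i$ are i.i.d.\ copies of a fixed symmetric variable $z$ with a continuous distribution function. The matrix $O$ is uniform on $SO(p)$ and independent of them.
\end{itemize}
Given $O$, the observations are i.i.d.\ and $AA^\top=\Sigma$. If $z$ is standard normal, they are $N(0,\Sigma)$ for every $O$, as in \cite{WW}. Probabilities refer to $O$ and the $Z_i$ jointly. By Markov's inequality, an event that holds w.h.p.\ also does so for each fixed rotation outside a set of vanishing measure. Strictly increasing transformations of the features do not affect any result.

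We say that $z$ has \emph{tail index} $\alpha\in(0,\infty]$ if $-\log\Pr(|z|>x)/\log x\to\alpha$ as $x\to\infty$. Student's $t_\nu$ has $\alpha=\nu$, and the normal law has $\alpha=\infty$. When $\alpha>2$ we rescale so that $\E z^2=1$.

Let $F_j$ be the distribution function of $x_{1j}$ given $O$, and let $U$ be the $n\times p$ matrix with entries $\sqrt3\{2F_j(x_{ij})-1\}$. The population Spearman matrix $\brho$ is the covariance matrix of a row of $U$, given $O$. Each row of $A$ is uniform on the unit sphere, so $F_*=\E F_j$ does not depend on $j$. With $\Phi$ the standard normal distribution function, put
\[
f=\sqrt3(2\Phi-1),\qquad f_*=\sqrt3(2F_*-1),\qquad Y_i=f(X_i),\qquad Y_i^*=f_*(X_i).
\]
Let $Y$ and $Y^*$ be the matrices with these rows, and let $J=I_n-\one\one^\top/n$. Following \cite{WW}, write
\[
\Sigma_1=\frac2\pi\arcsin(\Sigma),\qquad \Sigma_2=\frac2\pi\arcsin(\Sigma/2),
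\]
and put $T=3\Sigma_2$. Thus $\Sigma_1$ and $T$ are the population Kendall and Spearman matrices of $N(0,\Sigma)$.

\begin{proposition}\label{prop1}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item[\rm(i)] $\|\brho\|=O_P(1)$ and $\|R-JY^*\|_2=O_P(\sqrt n)$.
\item[\rm(ii)] If $z$ has tail index $\alpha>2$, then $\|\brho-T\|=o_P(1)$ and $\|R-JY\|=o_P(\sqrt n)$. If moreover $F^T$ converges to a law $H$, then $F^{\brho_n}$ converges in probability to the generalized Mar\v{c}enko--Pastur law with parameters $y$ and $H$.
\end{enumerate}
\end{proposition}

So for $\alpha>2$, neither the population matrix nor the LSD distinguishes the data from Gaussian data.

\section{Outlier eigenvalues}\label{sec3}

For $\theta>\|T\|$ and integers $k\ge1$, define
\begin{align*}
s(\theta)&=1+\frac1n\tr\{T(\theta I-T)^{-1}\},& \psi(\theta)&=\theta s(\theta),\\
\omega_0(\theta)&=\frac1n\tr\{T^2(\theta I-T)^{-2}\},& \omega_k(\theta)&=\frac3n\tr\{(k\Sigma_1-\Sigma_2)(\theta I-T)^{-1}\}.
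\end{align*}
The power series of $\arcsin$ and Schur's product theorem give $\Sigma_2\succeq\Sigma/\pi$ and $\Sigma_1-\Sigma_2\succeq\Sigma/\pi$. Hence each $\omega_k$, $k\ge0$, decreases from $\infty$ to $0$. Let $\theta_k$ be the root of $\omega_k(\theta)=1$, and put
\begin{equation}\label{levels}
\Lambda_k=\psi(\max\{\theta_0,\theta_k\}),\qquad k\ge0 .
\end{equation}
Since $\psi'=1-\omega_0$, we have $\Lambda_0\le\Lambda_1\le\cdots$. These levels depend only on $n$ and $\Sigma$. The first one is the right edge of the generalized Mar\v{c}enko--Pastur law with parameters $p/n$ and $F^T$ \cite{SC}.

\begin{theorem}[Finite variance]\label{thm1}
Assume {\rm(A1)--(A3)}, let $z$ have tail index $\alpha\in(2,\infty]$, and put $\gamma=\alpha/2-1$. For every fixed $k\ge1$ and $\varepsilon>0$, the following hold w.h.p.
\begin{enumerate}
\item[\rm(i)] $N(\brho_n,\Lambda_{k-1}+\varepsilon)\le n^{1-k\gamma+\varepsilon}$.
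\item[\rm(ii)] If $k\gamma<1$ and $\Lambda_k\ge\Lambda_0+2\varepsilon$, then $N(\brho_n,\Lambda_k-\varepsilon)\ge n^{1-k\gamma-\varepsilon}$.
\item[\rm(iii)] $\lambda_1(\brho_n)\ge\Lambda_0-\varepsilon$.
\end{enumerate}
In particular, if $2/(\alpha-2)$ is not a positive integer, then
\begin{equation}\label{stair}
\lambda_1(\brho_n)-\Lambda_{\lfloor 2/(\alpha-2)\rfloor}\to0\quad\text{in probability}.
\end{equation}
\end{theorem}

Here is the picture behind the theorem. If $|z_{il}|$ is much larger than $\sqrt p$, then observation $i$ has extreme ranks in almost all features, and $R_i\approx\pm\sqrt3\sign(Ae_l)$. Over the choice of $O$, this vector has covariance $3\Sigma_1$, which is why Kendall's matrix appears. There are about $n^{1-k\gamma}$ components $l$ that dominate $k$ observations in this way. Each of them acts as a spike whose strength is proportional to $k$.

The main work is to prove that nothing else produces a larger eigenvalue. For this we use an eigenvalue count for sums of rare rank-one matrices (Lemma~\ref{count}) and a barrier argument that needs only weak concentration (Lemma~\ref{barrier}).

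\begin{example}
Let $\Sigma=I$. Then $\theta_0=1+\sqrt{p/n}$ and $\theta_k=1+(3k-1)p/n$, so
\[
\Lambda_k\to\begin{cases}3ky+\dfrac{3k}{3k-1},&\text{if }(3k-1)\sqrt y>1,\\[4pt](1+\sqrt y)^2,&\text{otherwise.}\end{cases}
\]
The limits of $\lambda_1(\brho_n)$ on the first four steps are as follows.
\begin{center}
\begin{tabular}{c|cccc}
&$\alpha>4$&$3<\alpha<4$&$8/3<\alpha<3$&$5/2<\alpha<8/3$\\\hline
$y=0.1$&$1.732$&$1.732$&$1.8$&$2.025$\\
$y=0.5$&$2.914$&$3$&$4.2$&$5.625$\\
$y=1$&$4$&$4.5$&$7.2$&$10.125$
\end{tabular}
\end{center}
In every case $\|\brho-I\|\to0$ in probability, so the outliers correspond to no factor. For $y>1/4$ they appear as soon as $\alpha<4$.
\end{example}

The steps accumulate at $\alpha=2$. The next result describes what happens from there on.

\begin{theorem}[Tail index at most two]\label{thm2}
Assume {\rm(A1)}.
\begin{enumerate}
\item[\rm(i)] For i.i.d.\ observations from any population with continuous margins and $\|\brho\|=O(1)$,
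\[
\lambda_1(\brho_n)\le\{3y+o_P(1)\}\frac{\log n}{\log\log n}.
\]
\item[\rm(ii)] Assume also {\rm(A2)} and {\rm(A3)}, and let $\Pr(|z|>x)$ be regularly varying with index $-\alpha$, where $0<\alpha<2$. Then
\[
\frac{\log\log n}{\log n}\,\lambda_1(\brho_n)\to3y\quad\text{in probability}.
\]
Moreover, $p/N(\brho_n,t)=O_P(1)$ for every fixed $t$.
\item[\rm(iii)] Under {\rm(A2)} and {\rm(A3)} with tail index $\alpha=2$, we have $\lambda_1(\brho_n)\to\infty$ in probability.
\end{enumerate}
\end{theorem}

In case (ii), a positive fraction of the eigenvalues lies above any fixed threshold. Since $\|\brho\|=O_P(1)$, the generalized Mar\v{c}enko--Pastur law fails even when it is computed from the true population matrix.

\section{Discussions}\label{sec4}

Consider first Cauchy variables with $\Sigma=I$. If they are used as the features, then $\lambda_1(\brho_n)\to(1+\sqrt y)^2$ \cite{Bao}. If they are first rotated at random, then $\lambda_1(\brho_n)$ attains the universal upper bound of Theorem~\ref{thm2}(i). The robustness of Spearman's spectrum thus depends on where the heavy tails enter the model.

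Next, let $2<\alpha<4$, and suppose that $t$ stays strictly between $\Lambda_0$ and $\Lambda_1$, away from both. Theorem~\ref{thm1} gives $N(\brho_n,t)=n^{2-\alpha/2+o_P(1)}$. A rule that counts eigenvalues above the Gaussian edge then reports polynomially many false factors. The same formula shows that $4-2\log N(\brho_n,t)/\log n$ is a consistent estimator of $\alpha$ that uses only ranks.

For $\alpha>2$, the ranks also identify the observations that cause the outliers. Define
\[
\brho_n^{(\varepsilon)}=\frac1n\sum_{i=1}^nR_iR_i^\top\,1\{|R_i|^2\le(1+\varepsilon)p\}.
\]

\begin{theorem}[Trimming]\label{thm3}
Under the assumptions of Theorem~\ref{thm1}, there is a constant $C$ with the following property. For every fixed $\varepsilon\in(0,1)$, only $o_P(n)$ observations are discarded, and $|\lambda_1(\brho_n^{(\varepsilon)})-\Lambda_0|\le C\sqrt\varepsilon$ w.h.p.
\end{theorem}

Some cases remain open. At a critical index $\alpha=2+2/k$, Theorem~\ref{thm1} only places $\lambda_1(\brho_n)$ asymptotically between $\Lambda_{k-1}$ and $\Lambda_k$. We do not determine the rate of divergence at $\alpha=2$. Our proofs use both the symmetry of $z$ and the randomness of $O$.

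\section{Appendix}

Constants $c,C>0$ may change from line to line and do not depend on $n$. We write $Z$ for a copy of $Z_1$, and $\E_Z$ for expectation given $O$.

When $\alpha>2$, we fix a small $\delta>0$ and put $K=p^{1/2-\delta}$. Observation $i$ is \emph{exceptional} if $\max_l|z_{il}|>K$, and \emph{regular} otherwise. Let $\pi_0$ be the probability of being exceptional. If $\alpha\le4$, then
\begin{equation}\label{pi0}
\pi_0\le p^{-\gamma+5\delta}\quad\text{for large }p,
\end{equation}
and we take $5\delta<\gamma$. If $\alpha>4$, we take $\delta$ so small that $n\pi_0\to0$.

For fixed $k\ge0$, the root $\theta_k$ is bounded and $\theta\omega_k(\theta)$ is decreasing. Therefore
\begin{equation}\label{omega}
\omega_k(\theta)\le\theta_k/\theta\ \text{ if }\theta\ge\theta_k,\qquad \omega_k(\theta)\ge\theta_k/\theta\ \text{ if }\|T\|<\theta\le\theta_k .
\end{equation}
On $[\theta_0,\infty)$ we have $1-\theta_0/\theta\le\psi'(\theta)\le1$, and $1\le s(\theta)\le1+\sqrt{p/n}$ by the Cauchy--Schwarz inequality.

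We begin with three known inequalities and then prove the lemmas that we need.

\begin{lemma}\label{known}
\begin{enumerate}
\item[\rm(a)] {\rm(\cite[Proposition 9]{BCLM})} Let subspaces $L_i\subset\mR^p$, with orthogonal projections $P_{L_i}$, and numbers $c_i>0$ satisfy $\sum_ic_iP_{L_i}\preceq I$. If $\varphi_i(O)\ge0$ depends only on the restriction of $O$ to $L_i$, then $\E\prod_i\varphi_i^{c_i/2}\le\prod_i(\E\varphi_i)^{c_i/2}$.
\item[\rm(b)] {\rm(\cite[Theorem 1.1]{Tropp})} Let $v_i\in\mR^p$ be independent, with $|v_i|^2\le b$ and $\sum_i\E v_iv_i^\top\preceq\mu I$. Then $\Pr\{\lambda_1(\sum_iv_iv_i^\top)\ge x\}\le p(e\mu/x)^{x/b}$ for $x\ge\mu$.
\item[\rm(c)] {\rm(\cite[Theorem 2]{BBLM})} Let $Q$ be a function of independent variables, and let $Q^{(l)}$ be its value after the $l$th variable is resampled. Then $\E|Q-\E Q|^q\le C_q\E\{\sum_l(Q-Q^{(l)})^2\}^{q/2}$ for $q\ge2$.
\end{enumerate}
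\end{lemma}

\begin{lemma}\label{ranks}
Consider i.i.d.\ observations with continuous margins $F_j$, and put
\[
d_{jl}=\sup_{s,t}|\Pr(x_{1j}\le s,\,x_{1l}\le t)-F_j(s)F_l(t)|.
\]
Then $\E\|R-JU\|_2^2\le Cp$ and $\E\|R-JU\|^4\le C\sum_{j,l}(d_{jl}^2+1/n)$.
\end{lemma}

\begin{proof}
Let $u_{ij}=F_j(x_{ij})$ and $h(u,v)=\sign(u-v)-2(u-v)$. This kernel is bounded by $1$ on $[0,1]^2$ and integrates to zero in each variable. Writing ranks as sums of signs, as in \cite{WW}, we get
\[
R=\frac{n}{\sqrt{n^2-1}}(JU+\sqrt3D),\qquad D_{ij}=\frac1n\sum_{k\ne i}h(u_{ij},u_{kj}).
\]
The prefactor is $1+O(n^{-2})$, so it suffices to bound $D$. The first claim follows from $\E D_{ij}^2\le1/n$.

For the second, use $\|D\|^4\le\sum_{j,l}(D^\top D)_{jl}^2$ and
\[
\E(D^\top D)_{jl}^2=n^{-4}\sum\E\,h(u_{ij},u_{kj})h(u_{il},u_{k'l})h(u_{i'j},u_{mj})h(u_{i'l},u_{m'l}).
\]
A term vanishes if one of $k,k',m,m'$ differs from the other five indices. Terms with at most three distinct indices contribute $O(1/n)$. In the remaining $O(n^4)$ terms, $i$ and $i'$ each differ from all other indices. Integrating over these two observations gives a product of two covariances of the form $\cov\{h(u_{1j},v),h(u_{1l},v')\}$. The function $h(\cdot,v)$ has total variation at most $4$, so Hoeffding's covariance identity bounds each covariance by $16d_{jl}$ in absolute value.
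\end{proof}

The next lemma is in the spirit of the improved rates for random weighted sums in \cite{KS}.

\begin{lemma}\label{rot}
Let $V\ne0$ be a random vector, independent of $O$, whose law is invariant under signed permutations of the coordinates. Put $\kappa(V)=\E\sum_lV_l^4/|V|^4$. For every bounded measurable $\varphi:\mR^p\to\mR$,
\[
\var\{\E(\varphi(OV)\mid O)\}\le C\|\varphi\|_\infty^2\,\kappa(V)^2/p .
\]
\end{lemma}

\begin{proof}
Let $V'$ be an independent copy of $V$, and let $t$ be the cosine of the angle between them. Let $\varphi_{d,r}$ be the spherical harmonic component of degree $d$ of the function $a\mapsto\varphi(ra)$ on the unit sphere. Let $P_d$ be the Gegenbauer polynomial with $P_d(1)=1$. By the Funk--Hecke formula \cite[Chapter 2]{AH}, the variance equals
\[
\E\sum_{d\ge1}\langle\varphi_{d,|V|},\varphi_{d,|V'|}\rangle P_d(t),\qquad\text{where }\sum_d|\langle\varphi_{d,r},\varphi_{d,r'}\rangle|\le\|\varphi\|_\infty^2 .
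\]
We may apply a uniform signed permutation to $V'$ and average over it first. So fix unit vectors $a,b$, and let $t$ be the inner product of $a$ with a uniform signed permutation of $b$. Put $\kappa_a=\sum_la_l^4$, $\kappa_b=\sum_lb_l^4$ and $\eta=\kappa_a\kappa_b/p$. It suffices to show that $|\E P_d(t)|\le C\eta$ for all $d\ge1$.

Odd degrees give zero. Since $\kappa_a,\kappa_b\ge1/p$, expansion gives
\[
\E t^2=\frac1p,\qquad \E t^4=\eta+\frac{3(1-\kappa_a)(1-\kappa_b)}{p(p-1)}=\frac3{p^2}+O(\eta),\qquad \E t^6=O(\eta).
\]
This settles
\[
P_2(t)=\frac{pt^2-1}{p-1},\qquad P_4(t)=\frac{(p+2)(p+4)t^4-6(p+2)t^2+3}{p^2-1}.
\]
Finally, $P_d(t)=\E_\zeta(t+\mathrm i\sqrt{1-t^2}\,\zeta)^d$, where $\zeta$ is a coordinate of a uniform unit vector in $\mR^{p-1}$. The base has modulus at most one. Hence $|P_d(t)|\le\E_\zeta(t^2+\zeta^2)^3\le C(t^6+p^{-3})$ for $d\ge6$.
\end{proof}

\begin{lemma}\label{BL}
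Let $(V,V')$ be independent of $O$, with a law that is invariant when one signed permutation is applied to both vectors. Consider either
\begin{enumerate}
\item[\rm(a)] $h=\varphi(AV)$ and $\tau=\|\varphi\|_\infty$, for a bounded odd score function $\varphi$; or
\item[\rm(b)] $h=f(AV)-f(AV')$ and $\tau=|V-V'|/\sqrt p$.
\end{enumerate}
Then $\|\E(hh^\top\mid O)\|\le C\E\tau^2$ with probability at least $1-e^{-p}$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
We may assume $0<\E\tau^2<\infty$. Fix a unit vector $v$, and first condition on $(V,V')$. The $j$th row of $A$ is $O^\top u_j$, where the $u_j=\Sigma^{1/2}e_j$ are unit vectors with $\sum_ju_ju_j^\top\preceq C_0I$. The coordinate $h_j$ is an odd function of this row. It satisfies $\E e^{th_j}\le e^{Ct^2\tau^2}$, by boundedness in case (a) and by the Lipschitz property of $f$ in case (b). Lemma~\ref{known}(a), applied to $O^\top$ with $c_j=1/C_0$, gives $\E e^{tv^\top h}\le e^{Ct^2\tau^2}$ for all $t$. Hence, when $\tau>0$,
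\begin{equation}\label{subg}
\E\big[\exp\{c(v^\top h)^2/\tau^2\}\mid V,V'\big]\le e .
\end{equation}

Now $h$ depends only on the restriction of $O$ to $L=\operatorname{span}(V,V')$. Let $\nu$ be the law of $(V,V')$ reweighted by $\tau^2/\E\tau^2$. By invariance, $\int P_L\,d\nu$ is a multiple of $I$, so it is at most $(2/p)I$. Take i.i.d.\ draws from $\nu$. Almost surely, the first $m$ of them satisfy the hypothesis of Lemma~\ref{known}(a) with $c_i=p/(4m)$, for all large $m$. Apply that lemma to the exponentials in \eqref{subg}. The law of large numbers and Fatou's lemma give
\[
\E\exp\Big\{\frac{cp}{8}\,\frac{v^\top\E(hh^\top\mid O)v}{\E\tau^2}\Big\}\le e^{p/8}.
\]
Markov's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^p$, finish the proof.
\end{proof}

\begin{lemma}\label{pop}
Let $\alpha>2$, and let $T_r=\E_Z(Y_1Y_1^\top\mid\text{observation $1$ is regular})$. Then $\|\E_ZY_1Y_1^\top-T\|=o_P(1)$ and $\|T_r-T\|=o_P(1)$. Moreover, w.h.p.,
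\begin{equation}\label{rare}
\E_Z\big[Y_1Y_1^\top1\{\text{observation $1$ is exceptional}\}\big]\preceq C\pi_0I .
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{rare} is Lemma~\ref{BL}(a) for the law of $Z$ conditioned on being exceptional. As $\pi_0\to0$, it remains to prove the first claim.

Let $Z^M$ be $Z$ with its coordinates clipped to $[-M,M]$, for a large fixed $M$. Let $\chi^2$ be an independent chi-square variable with $p$ degrees of freedom, and put $V=\chi Z^M/|Z^M|$. Unconditionally $AV\sim N(0,\Sigma)$, so $T^M=\E\{f(AV)f(AV)^\top\mid O\}$ has mean $T$. By Chebyshev's inequality,
\[
\kappa(V)\le2M^2/p+\Pr(|Z^M|^2<p/2)=O(1/p).
\]
Lemma~\ref{rot}, applied to each entry, gives $\E\|T^M-T\|_2^2=O(1/p)$.

Since $|Z-V|\le2|Z-Z^M|+\big||Z|-\chi\big|$, we have $\limsup_p\E|Z-V|^2/p\le C\E z^21\{|z|>M\}$. By Lemma~\ref{BL}(b), w.h.p.\ the second moment matrix of $f(AZ)-f(AV)$ given $O$ has norm at most $C\E z^21\{|z|>M\}+o(1)$. The claim follows from the triangle inequality in $L^2$, on letting $M\to\infty$.
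\end{proof}

For $0\le\sigma\le\infty$, put
\[
\Gamma(\sigma)=\frac6\pi\arcsin\Big(\frac{\sigma^2}{1+\sigma^2}\Sigma\Big).
\]
By Grothendieck's identity, $\Gamma(\sigma)$ is the covariance matrix of $f(\sigma\xi)$ for $\xi\sim N(0,\Sigma)$, where $f(\infty\cdot x)=\sqrt3\sign(x)$. The power series of $\arcsin$ gives
\begin{equation}\label{order}
\Gamma(\sigma)\preceq\Gamma(\infty)=3\Sigma_1 .
\end{equation}
With $\chi$ as in the last proof, put $\sigma_i=|Z_i|/\chi$. Put also $S_l=\sign(Ae_l)$.

\begin{lemma}\label{forms}
Let $\Pi$ be deterministic with $0\preceq\Pi\preceq CI$. Then
\[
\max_{i\le n}|Y_i^\top\Pi Y_i-\tr\Gamma(\sigma_i)\Pi|=o_P(p),\qquad \max_{l\le p}|S_l^\top\Pi S_l-\tr\Sigma_1\Pi|=o_P(p).
\]
For fixed $\eta>0$, w.h.p.\ each column of $A$ has at most $2\eta p$ entries of modulus at most $\eta/\sqrt p$.
\end{lemma}

\begin{proof}
Unconditionally, each of the vectors $X_i/\sigma_i$ and $\chi Ae_l$ has the law of $\xi$. By a union bound, the first two claims follow if, for each $\varepsilon>0$,
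\[
\Pr\Big\{\sup_{0\le\sigma\le\infty}|f(\sigma\xi)^\top\Pi f(\sigma\xi)-\tr\Gamma(\sigma)\Pi|>\varepsilon p\Big\}\le Ce^{-cp}.
\]
For a single finite $\sigma$, this is Gaussian concentration of the Lipschitz function $|\Pi^{1/2}f(\sigma\xi)|$.

For $\sigma'\le\sigma\le\sigma''$ with $\sigma'<\infty$, we have $|f(\sigma x)-f(\sigma'x)|\le\Delta(x)$, where $\Delta(x)=|f(\sigma''x)|-|f(\sigma'x)|$. If $\sigma''=\infty$ we read the first term as $\sqrt3$, so $\Delta$ is always Lipschitz. Split $[0,\infty]$ into finitely many intervals for which $\E\Delta(\xi_1)^2$ is small. Concentration of $|\Delta(\xi)|$ then gives the uniform bound.

For the last claim, apply concentration to $|\varphi(\xi)|$, where $\varphi$ is Lipschitz and $1_{[-3\eta/2,3\eta/2]}\le\varphi\le1_{[-2\eta,2\eta]}$, and use $\chi/\sqrt p\to1$.
\end{proof}

\begin{lemma}[Collisions]\label{coll}
Let $b=b_p$ be such that $|Z|/b$ is tight. For each $\varepsilon>0$ there is $L>1$ with the following property. Suppose that $1\le k=k_n\le n$ and
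\[
m=p\{n\Pr(|z|>L^2b)/(2k)\}^k\to\infty .
\]
Then w.h.p.\ there are at least $cm$ indices $l$, and disjoint sets $I_l$ of $k$ observations with $|z_{il}|>L^2b$ for $i\in I_l$, such that
\begin{equation}\label{vl}
v_l=k^{-1/2}\sum_{i\in I_l}\sign(z_{il})Y_i^*\quad\text{satisfies}\quad|v_l-\sqrt{3k}\,S_l|\le\varepsilon\sqrt{kp}.
\end{equation}
The sets $I_l$ are determined by the $Z_i$ that have a component larger than $L^2b$ in modulus.
\end{lemma}

\begin{proof}
Say that $l$ dominates observation $i$ if $|z_{il}|>L^2b$ and $\sum_{l'\ne l}z_{il'}^2\le L^2b^2$. These events are disjoint in $l$. For large $L$, their common probability $q$ satisfies $\Pr(|z|>L^2b)/2\le q\le1/p$. The number of $l$ that dominate at least $k$ observations has mean at least $p\binom nkq^k(1-q)^n\ge cm$. Its variance is at most its mean, because multinomial counts are negatively associated \cite{JP}. So w.h.p.\ it exceeds half its mean. Let $I_l$ consist of the first $k$ observations dominated by $l$.

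If $l$ dominates $i$, then $|X_i-z_{il}Ae_l|^2\le C_0L^2b^2$. At most $4C_0p/L$ coordinates of this difference exceed $x=L^{3/2}b/(2\sqrt p)$ in modulus. By Lemma~\ref{forms} with $\eta=L^{-1/2}$, all but $2p/\sqrt L$ coordinates of $z_{il}Ae_l$ exceed $2x$ in modulus. Hence, for all but $O(p/\sqrt L)$ indices $j$, the entry $x_{ij}$ has the sign of $z_{il}A_{jl}$ and modulus at least $x$.

The function $F_*$ is the distribution function of $|Z|$ times a coordinate of an independent uniform unit vector. By tightness, $f_*(x)\to\sqrt3$ as $L\to\infty$, uniformly in $p$. This gives \eqref{vl}.
\end{proof}

By the Cauchy--Schwarz inequality, $v_lv_l^\top\preceq\sum_{i\in I_l}Y_i^*Y_i^{*\top}$.

The next lemma is the source of the integer in \eqref{stair}. Its proof is a matrix version of the layered induction used for balls and bins \cite{ABKU}.

\begin{lemma}\label{count}
Let $v_1,\ldots,v_n\in\mR^p$ be i.i.d., with $|v_i|\le1$ and $n\E v_iv_i^\top\preceq\mu I$. For every integer $k\ge1$ and $\varepsilon>0$,
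\[
\E N\Big(\sum_iv_iv_i^\top,\;k-1+\varepsilon\Big)\le C_{k,\varepsilon}\,p\mu^k .
\]
\end{lemma}

\begin{proof}
Put $H_i=\sum_{l\le i}v_lv_l^\top$. The trace gives $\E N(H_n,\varepsilon)\le p\mu/\varepsilon$. By iteration, with a smaller $\varepsilon$, it suffices to prove
\begin{equation}\label{layer}
\E N(H_n,t+1+2\varepsilon)\le C_\varepsilon\,\mu\,\E N(H_n,t),\qquad t\ge0 .
\end{equation}
Fix $i$, and write $v=v_i$ and $H(u)=H_{i-1}+uvv^\top$ for $u\in[0,1]$. Let $P$ be the spectral projection of $H_{i-1}$ for $(t,\infty)$, and let $P'=I-P$. Let $Q$ be the spectral projection of $H(u)$ for $[t+1+\varepsilon,\infty)$. Then
\[
H(u)QP'=QP'\cdot P'H(u)P'+uQPvv^\top P' .
\]
The left side has norm at least $(t+1+\varepsilon)\|QP'\|$, while $\|P'H(u)P'\|\le t+1$. Thus $\varepsilon\|QP'\|\le|Pv|$, and so $|Qv|\le(1+1/\varepsilon)|Pv|$.

Take a smooth $\varphi$ with $0\le\varphi'\le2/\varepsilon$ that equals $0$ below $t+1+\varepsilon$ and $1$ above $t+1+2\varepsilon$. Applying it to matrices by spectral calculus, we get
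\[
\tr\varphi(H_i)-\tr\varphi(H_{i-1})=\int_0^1v^\top\varphi'(H(u))v\,du\le C_\varepsilon|Pv|^2 .
\]
Since $v$ is independent of $P$ and $H_{i-1}\preceq H_n$, we have $\E|Pv|^2\le(\mu/n)\E N(H_n,t)$. Summing over $i$ gives \eqref{layer}.
\end{proof}

The following lemma uses the moving barrier of Batson, Spielman and Srivastava \cite{BSS}, which was applied to sample covariance matrices in \cite{SV,CT}. We add a high power of the resolvent as a further potential. This allows a general starting matrix and a weak concentration hypothesis.

\begin{lemma}\label{barrier}
Fix $c_1\in(0,1)$ and $C_1$, and let $m\le n$ and $p\le C_1n$. Let $w_1,\ldots,w_m\in\mR^p$ be independent, with $\E w_iw_i^\top=I$, $|w_i|^2\le C_1n$ and
\begin{equation}\label{weak}
\Pr(|w_i^\top Bw_i-\tr B|>n^{1-c_1})\le n^{-3}\quad\text{for all symmetric $B$ with }\|B\|\le1 .
\end{equation}
Let $M\succeq c_1I$ be deterministic. Put $g=\tr M^{-1}/n$ and $s=1/(1-g)$, and assume
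\[
g\le1-c_1,\qquad s^2\tr M^{-2}/n\le1-c_1 .
\]
Let $M_i=M+n^{-1}\sum_{l\le i}(sI-w_lw_l^\top)$. Then $M_m\succ0$ w.h.p., and $u^\top(M_m^{-1}-M^{-1})u=o_P(1)$ for each unit vector $u$. The rates depend only on $c_1$ and $C_1$.
\end{lemma}

\begin{proof}
Put $L=n^{c_1/10}$ and $\eta=n^{-c_1}L^3$. Suppose that $G=M_i^{-1}$ satisfies $0\prec G\preceq LI$. For the next step, write $w=w_{i+1}$ and
\[
\tilde G=(M_i+sI/n)^{-1},\qquad b_a=w^\top\tilde G^aw/n,\qquad \mu_a=\tr\tilde G^a/n .
\]
Call the step \emph{typical} if $|b_a-\mu_a|\le\eta$ for $a=1,2,3$. We stop at the first step that is not typical, or as soon as $\|M_i^{-1}\|>L$. By \eqref{weak}, the first kind of stop has probability $O(n^{-2})$. If $b_1<1$, then $M_{i+1}\succ0$ and
\begin{equation}\label{SM}
M_{i+1}^{-1}=\tilde G+\frac\tau n\tilde Gww^\top\tilde G,\qquad \tau=\frac1{1-b_1}.
\end{equation}
By convexity, $\tr\tilde G^a\le\tr G^a-as\mu_{a+1}$ for $a\ge1$.

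\emph{Step 1: the first two traces.} Put $g_i=\tr M_i^{-1}/n$ and $h_i=\tr M_i^{-2}/n$. Suppose that $|g_i-g|\le c_1/4$ and $h_i\le2/c_1$. Then a typical step has $b_1<1$ and $\tau-s=O(|g_i-g|+\eta)$, and \eqref{SM} gives
\begin{align*}
n(g_{i+1}-g_i)&=-s\tr(G\tilde G)/n+\tau b_2=O(|g_i-g|+\eta),\\
n(h_{i+1}-h_i)&\le-2s\mu_3+2\tau b_3+\tau^2b_2^2 .
\end{align*}
As long as the two suppositions hold, Gronwall's inequality yields $g_i-g=O(\eta)$, so $\tau=s+O(\eta)$. Since $\mu_3\le L\mu_2$, it follows that $n(h_{i+1}-h_i)\le s^2h_i^2+O(\eta L)$.

The solution of $h'=s^2h^2$ with $h(0)=(1-c_1)/s^2$ stays below $1/c_1$ on $[0,1]$. As $\eta L\to0$, comparison gives $h_i\le1/c_1+o(1)$. By induction, the suppositions persist until we stop. In particular, every typical step has $\tau=s+O(\eta)$ and $b_2=O(1)$.

\emph{Step 2: the norm.} Fix an integer $q\ge20/c_1$, and expand the trace of the $q$th power of \eqref{SM}. The terms with one rank-one factor sum to $q\tau b_{q+1}$. A term with $l\ge2$ such factors equals $\tau^l\prod_{j\le l}b_{a_j+2}$, where $a_j\ge0$ and $\sum_ja_j=q-l$. Since $a\mapsto b_a$ is log-convex, the product is at most $b_2^{l-1}b_{q-l+2}\le b_2^{l-1}(b_q+b_2)$. So at a typical step,
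\[
\tr M_{i+1}^{-q}\le\tr G^q-qs\mu_{q+1}+q(s+C\eta)b_{q+1}+C(b_q+1).
\]
The right side is nonnegative for every $w$. Its conditional expectation is at most $(1+C/n)\tr G^q+C$, because $b_a$ has conditional mean $\mu_a$ and $\eta\mu_{q+1}\le\eta L\mu_q$.

Consider the stopped process $\tr M_i^{-q}$, set to zero after a step that is not typical. By the last bound, its expectation is $O(n)$ for all $i\le m$. Hence the second kind of stop has probability $O(n/L^q)=O(1/n)$. Thus w.h.p.\ we never stop, and $M_m\succ0$.

\emph{Step 3: quadratic forms.} At a typical step, $u^\top M_i^{-1}u$ changes by
\[
\frac sn\{(u^\top\tilde Gw)^2-u^\top\tilde G^2u\}+O\big\{\eta(u^\top\tilde Gw)^2/n+L^3/n^2\big\}.
\]
Summed over all steps taken, the first terms form a martingale. By \eqref{weak}, $\E(v^\top w)^4\le Cn^{1-c_1}$ for unit vectors $v$, so its variance is $O(L^4n^{-c_1})=o(1)$. The error terms have expected sum $O(\eta L^2+L^3/n)=o(1)$.
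\end{proof}

For $\alpha>2$, write $W=Y^\top Y/n=W_r+W_e$, where the two terms collect the regular and the exceptional observations. Let $\mathcal F$ be generated by $O$, the set of exceptional indices, and the corresponding $Z_i$.

\begin{lemma}\label{regular}
Let $\alpha>2$ and fix $\varepsilon>0$. Let $\theta\ge\theta_0+\varepsilon$ be deterministic and bounded, and put
\[
\lambda=\psi(\theta),\qquad \Pi=\{\lambda I-s(\theta)T\}^{-1}=(\theta I-T)^{-1}/s(\theta).
\]
\begin{enumerate}
\item[\rm(a)] Let $H$ be $\mathcal F$-measurable, of rank $o_P(p)$, with $0\preceq H\preceq(1-c)\Pi^{-1}$ for some fixed $c>0$. Then $\lambda_1(W_r+H)\le\lambda+o_P(1)$.
\item[\rm(b)] W.h.p.\ $\lambda I-W_r\succeq cI$ for some $c>0$. For each $\eta>0$,
\[
\sup_{|u|=1}\Pr\big\{|u^\top(\lambda I-W_r)^{-1}u-u^\top\Pi u|>\eta\mid\mathcal F\big\}=o_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\mathcal F$. There are $m=n-o_P(n)$ regular observations, and they are i.i.d. Their components are independent and bounded by $K$, with second moment at most one. W.h.p.\ $\max_{j,l}|A_{jl}|\le p^{-1/2}\log p$ and, by Lemma~\ref{pop}, $cI\preceq T_r\preceq CI$.

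We first check \eqref{weak} for $w_i=T_r^{-1/2}Y_i$. Let $X$ be a regular observation, and let $Q=f(X)^\top Bf(X)$ with $B$ symmetric and $\|B\|\le C$. Resample the $l$th component, and let $\Delta_l$ be its change. By Taylor's formula, $f(X)$ changes by the entrywise product $\Delta_l\,f'(X)\circ Ae_l$, up to a vector of length at most $C\Delta_l^2p^{-1/2}\log p$. The whole change has length at most $C|\Delta_l|$. Therefore
\[
|Q-Q^{(l)}|\le2|\Delta_l|\,\big|e_l^\top A^\top\{f'(X)\circ Bf(X)\}\big|+C\Delta_l^2\log p ,
\]
and so
\[
\sum_l(Q-Q^{(l)})^2\le CK^2\Big(p+\log^2p\sum_l\Delta_l^2\Big).
\]
By Rosenthal's inequality, every fixed moment of $p^{-1}\sum_l\Delta_l^2$ is bounded. Lemma~\ref{known}(c) gives
\begin{equation}\label{conc}
\E\big(|Q-\tr BT_r|^q\mid\mathcal F\big)\le C_q(p^{1-\delta}\log p)^q,\qquad q\ge2 .
\end{equation}
Thus \eqref{weak} holds for large $n$ whenever $c_1\le\delta/2$.

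Apply Lemma~\ref{barrier} with $M=T_r^{-1/2}(\Pi^{-1}-H)T_r^{-1/2}$. The difference $(\Pi^{-1}-H)^{-1}-\Pi$ has bounded norm and rank $o_P(p)$. Hence, in the notation of that lemma,
\[
g=\frac1n\tr T\Pi+o_P(1)=1-\frac1{s(\theta)}+o_P(1),\qquad \frac{s^2}{n}\tr M^{-2}=\omega_0(\theta)+o_P(1).
\]
By \eqref{omega}, the hypotheses hold w.h.p. Also $s=s(\theta)+o_P(1)$, so
\[
\|T_r^{1/2}M_mT_r^{1/2}-(\lambda I-H-W_r)\|=\|(ms/n)T_r-s(\theta)T\|=o_P(1).
\]
This proves (a). Applying (a) with $H=0$ at $\theta_0+\varepsilon/2$ gives $\lambda I-W_r\succeq cI$ w.h.p. For $H=0$, the two matrices compared in the last display therefore have inverses that differ by $o_P(1)$ in norm. Now (b) follows from the second conclusion of Lemma~\ref{barrier}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop1}]
Both $F_j$ and $F_*$ are continuous, so $\int(F_j-F_*)^2\,d(F_j-F_*)=0$. By Lemma~\ref{rot},
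\begin{equation}\label{grades}
\E(U_{ij}-Y^*_{ij})^2=12\int\var\{F_j(x)\}\,dF_*(x)\le C\kappa(Z)^2/p .
\end{equation}
Here $\kappa(Z)\le1$. Also $\|\E_ZY_1^*Y_1^{*\top}\|\le C$ w.h.p., by Lemma~\ref{BL}(a). Together with Lemma~\ref{ranks}, applied given $O$, this proves (i).

Let $\alpha>2$. Then $\kappa(Z)\to0$, so \eqref{grades} shows that each row of $U-Y^*$ has expected squared length $o(1)$. Recall that $X_1=(|Z_1|/\chi)\xi$ with $\xi\sim N(0,\Sigma)$. Since $z^2$ has a finite moment of order greater than one,
\[
\E|x_{11}-\xi_1|\le p^{-1/2}\,\E\big||Z_1|-\chi\big|\le Cp^{-c}.
\]
As $\Phi$ is Lipschitz, it follows that
\begin{equation}\label{ff}
\|f_*-f\|_\infty\le Cp^{-c}
\end{equation}
with a smaller $c$. By Lemma~\ref{BL}(a), the rows of $Y^*-Y$ have a second moment matrix of norm $O(p^{-2c})$ w.h.p. Lemma~\ref{known}(b) then gives $\|Y^*-Y\|=o_P(\sqrt n)$. These bounds and Lemma~\ref{pop} yield $\|\brho-T\|=o_P(1)$ and $\|U-Y\|=o_P(\sqrt n)$.

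Next, consider the joint distribution function of $(x_{1j},x_{1l})$ given $O$. By Lemma~\ref{rot}, its value at a fixed point has variance $O(1/p)$. Its mean is within $o(1)$ of the bivariate normal distribution function with correlation $\Sigma_{jl}$, uniformly in $j,l$. The latter is within $|\Sigma_{jl}|$ of the product of its margins. Monotonicity and a finite grid give $\E d_{jl}^2\le C\Sigma_{jl}^2+o(1)$, uniformly in $j,l$. Since $\tr\Sigma^2=O(p)$, Lemma~\ref{ranks} gives $\|R-JU\|=o_P(\sqrt n)$.

For the LSD we use \cite[Theorem 1.1]{BZ}. It gives the generalized Mar\v{c}enko--Pastur law for i.i.d.\ centered vectors whose covariance matrix is bounded and has an LSD, provided that their quadratic forms in bounded matrices have variance $o(p^2)$. By \eqref{conc} and Lemma~\ref{pop}, it applies to $W_r$ given $\mathcal F$, along almost surely convergent subsequences. Finally, $Y^\top JY/n-W_r$ has rank $o_P(p)$.
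\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
By Proposition~\ref{prop1}, the singular values of $R/\sqrt n$ and $JY/\sqrt n$ differ by $o_P(1)$ uniformly. Moreover, $W-Y^\top JY/n$ is positive semidefinite with rank at most one. So for (i) and (ii) it suffices to count eigenvalues of $W$, with a margin in the threshold. For $\Pi$ as in Lemma~\ref{regular}, put $\beta=3\tr(\Sigma_1\Pi)/n$. The definitions give
\begin{equation}\label{beta}
k\beta-1=\{\omega_k(\theta)-1\}/s(\theta),\qquad k\ge1 .
\end{equation}

\emph{Part (i).} If $\alpha>4$, then $W=W_r$ w.h.p., and Lemma~\ref{regular}(a) gives $\lambda_1(W)\le\Lambda_0+o_P(1)$.

Let $\alpha\le4$, and choose $\delta$ with $5k\delta<\varepsilon$. Take $\theta=\max\{\theta_0,\theta_{k-1}\}+\varepsilon/2$, so that $\lambda\le\Lambda_{k-1}+\varepsilon/2$. By \eqref{omega} and \eqref{beta}, there is a fixed $\eta>0$ such that
\[
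(k-1+\eta)(\beta+\eta)\le1-\eta .
\]
Let $v_i=\Pi^{1/2}Y_i/\sqrt{n(\beta+\eta)}$ if observation $i$ is exceptional and this vector has length at most one. Let $v_i=0$ otherwise. By Lemma~\ref{forms} and \eqref{order}, w.h.p.\ the length restriction excludes no observation.

By \eqref{pi0} and \eqref{rare}, Lemma~\ref{count} applies given $O$ with $\mu=Cp^{-\gamma+5\delta}$. Hence $\Pi^{1/2}W_e\Pi^{1/2}$ has $O_P(p^{1-k\gamma+5k\delta})$ eigenvalues above $1-\eta$. Splitting its spectrum at $1-\eta$ gives $W_e=H+H'$, where $0\preceq H\preceq(1-\eta)\Pi^{-1}$ and the rank of $H'$ is the number of those eigenvalues. The matrix $H$ is $\mathcal F$-measurable and has rank $o_P(p)$. By Lemma~\ref{regular}(a), $\lambda_1(W_r+H)\le\lambda+o_P(1)$. So w.h.p.\ $N(W,\Lambda_{k-1}+3\varepsilon/4)$ is at most the rank of $H'$. This proves (i). Taking $k$ large also shows that $\|W\|\le C$ w.h.p.

\emph{Part (ii).} Since $\psi'\le1$, we have $\theta_k\ge\theta_0+2\varepsilon$. Take $\theta=\theta_k-\varepsilon/2$, so that $\lambda\ge\Lambda_k-\varepsilon/2$. By \eqref{omega} and \eqref{beta}, $k\beta\ge1+4\eta$ for a fixed $\eta>0$.

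Apply Lemma~\ref{coll} with $b=\sqrt p$ and a small enough accuracy. By \eqref{ff}, we may replace $Y_i^*$ by $Y_i$ in \eqref{vl}. Using Lemma~\ref{forms}, we obtain w.h.p.\ a family of $m\ge n^{1-k\gamma-\varepsilon/2}$ vectors $v_l$ with $v_l^\top\Pi v_l/n\ge1+3\eta$. They involve only exceptional observations. So the matrix $V$ with these columns is $\mathcal F$-measurable, and $VV^\top/n\preceq W_e$.

Consider the $m\times m$ matrix $B=V^\top(\lambda I-W_r)^{-1}V/n$. W.h.p.\ $0\preceq B\preceq CI$. By Lemma~\ref{regular}(b) and Markov's inequality, all but $o_P(m)$ of its diagonal entries exceed $1+2\eta$. Hence, w.h.p.,
\[
(1+\eta)m\le\tr B\le m+CN(B,1).
\]
Since $\lambda I-W_r\succ0$, we have $N(B,1)=N(W_r+VV^\top/n,\lambda)\le N(W,\lambda)$. Thus $N(W,\lambda)\ge cm$, which proves (ii).

\emph{Part (iii).} Suppose that, along a subsequence, $\lambda_1(W_r)\le\Lambda_0-\varepsilon$ with probability bounded away from zero. Let $u$ be a top unit eigenvector of $T$. On this event, the function $\lambda\mapsto u^\top(\lambda I-W_r)^{-1}u$ is bounded by $1/\varepsilon$ and is $\varepsilon^{-2}$-Lipschitz on $[\Lambda_0,\infty)$.

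We have $u^\top\Pi u=1/d(\theta)$, where $d(\theta)=s(\theta)(\theta-\|T\|)$ satisfies $d'\ge1$. Apply Lemma~\ref{regular}(b) at $\theta'=\theta_0+\eta$ and $\theta''=\theta_0+2\eta$, for a small fixed $\eta$. This gives
\[
\frac1{d(\theta')}\le\frac1\varepsilon+o(1),\qquad c\eta\le\frac1{d(\theta')}-\frac1{d(\theta'')}\le\frac{\psi(\theta'')-\psi(\theta')}{\varepsilon^2}+o(1),
\]
with $c$ independent of $\eta$. For small $\eta$, the first bound forces $\theta_0-\|T\|\ge c\varepsilon$, so $\psi''\le C\varepsilon^{-3}$ on $[\theta_0,\infty)$. As $\psi'(\theta_0)=0$, the second bound becomes $c\eta\le C\varepsilon^{-5}\eta^2+o(1)$. This is false for small $\eta$. Hence $\lambda_1(W)\ge\lambda_1(W_r)\ge\Lambda_0-o_P(1)$.

It remains to account for $J$. Let $v$ be a top unit eigenvector of $W$, chosen as a function of $W$, and put $a=Yv/|Yv|$. Multiplying the rows of $Y$ by independent signs changes neither $W$ nor the law of $Y$. Thus $\E(\one^\top a)^2=1$, and
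\begin{equation}\label{centre}
\|JY\|^2\ge\|Y\|^2\{1-(\one^\top a)^2/n\}=\|Y\|^2\{1-o_P(1)\}.
\end{equation}
This proves (iii).

For \eqref{stair}, put $r=\lfloor1/\gamma\rfloor$. The upper bound is (i) with $k=r+1$ and $\varepsilon$ small. The lower bound follows from (ii) with $k=r$ for those $n$ with $\Lambda_r\ge\Lambda_0+2\varepsilon$, and from (iii) for the others.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
Put $\ell_n=\log n/\log\log n$. Apply Lemma~\ref{known}(b) to the rows of $U/\sqrt n$, with $b=3p/n$, $\mu=\|\brho\|$ and $x=(1+\varepsilon)b\ell_n$. The resulting bound is $n^{-\varepsilon+o(1)}$. By Lemma~\ref{ranks}, $\|R\|\le\|U\|+O_P(\sqrt n)$. This proves (i). By Proposition~\ref{prop1}(i), the same argument given $O$ proves the upper bound in (ii).

For the lower bounds, note that the rows of $Y^*$ are i.i.d.\ and centered given $O$. So $\E\|Y^*-JY^*\|_2^2\le3p$, and Proposition~\ref{prop1}(i) gives
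\begin{equation}\label{RY}
\|R-Y^*\|_2=O_P(\sqrt n).
\end{equation}
Put $W^*=Y^{*\top}Y^*/n$. One vector as in \eqref{vl} yields
\begin{equation}\label{onev}
\lambda_1(W^*)\ge|v_l|^2/n\ge(\sqrt3-\varepsilon)^2kp/n .
\end{equation}

In case (ii), define $b$ by $p\Pr(|z|>b)=1$. Then $|Z|^2/b^2$ has a stable limit, and $n\Pr(|z|>L^2b)\to L^{-2\alpha}/y$. For $k=\lfloor(1-\varepsilon)\ell_n\rfloor$, Lemma~\ref{coll} applies with $m=n^{\varepsilon+o(1)}$. Now \eqref{RY} and \eqref{onev} give the limit in (ii).

Next, fix $t>0$, and fix $k$ with $2ky>t+2$. Lemma~\ref{coll} gives w.h.p.\ a matrix $V$ with at least $cp$ columns, each of squared length at least $(t+1)n$, such that $VV^\top/n\preceq W^*$. The sum of $(\lambda-t)_+$ over the eigenvalues $\lambda$ of $W^*$ is then at least $\tr(V^\top V/n-tI)\ge cp$. The same sum is at most $\{N(W^*,t)\tr W^{*2}\}^{1/2}$. Also,
\[
\E_Z\tr W^{*2}\le p\|\E_ZY_1^*Y_1^{*\top}\|^2+9p^2/n=O_P(p).
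\]
Hence $p/N(W^*,t)=O_P(1)$ for every $t$. By \eqref{RY} and the Hoffman--Wielandt inequality, only $O_P(1)$ of the ordered singular values of $R/\sqrt n$ and $Y^*/\sqrt n$ differ by more than one. So the same statement holds for $\brho_n$.

In case (iii), fix $k$ and take $b=p^{1/2+1/(4k)}$. All moments of $z$ of order below two are finite, so $|Z|/b$ is tight. Lemma~\ref{coll} applies with $m=p^{1/2+o(1)}$. Since $k$ is arbitrary, \eqref{RY} and \eqref{onev} prove (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm3}]
By Proposition~\ref{prop1} and $\|Y-JY\|_2^2=O_P(p)$, where all rows of $Y-JY$ are equal, we have $\max_i|R_i-Y_i|=o_P(\sqrt p)$. Lemma~\ref{forms} with $\Pi=I$ then gives, uniformly in $i$,
\[
\frac{|R_i|^2}p=\frac6\pi\arcsin\frac{|Z_i|^2}{p+|Z_i|^2}+o_P(1).
\]
By Bernstein's inequality, $\sum_lz_{il}^21\{|z_{il}|\le K\}=p+o_P(p)$ uniformly in $i$. So w.h.p.\ all regular observations are kept, and every kept observation satisfies
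\begin{equation}\label{kept}
\sum_lz_{il}^21\{|z_{il}|>K\}\le C\varepsilon p .
\end{equation}
In particular, only $o_P(n)$ observations are discarded. Let $D$ be the diagonal projection onto the kept ones. Since $\|DJ(I-D)\|=o_P(1)$ and $\|Y\|=O_P(\sqrt n)$,
\begin{equation}\label{DR}
\|DR-DJDY\|=o_P(\sqrt n).
\end{equation}

Form $Z_i^\circ$ from $Z_i$ by replacing each component larger than $K$ in modulus with an independent draw from the law of $z$ given $|z|\le K$. Put $Y_i^\circ=f(AZ_i^\circ)$. These vectors have the regular law and are independent of the set of exceptional indices. The proof of Lemma~\ref{regular}(a), with $m=n$, gives $\|Y^\circ\|^2/n\le\Lambda_0+o_P(1)$.

If $\alpha>4$, then $Y=Y^\circ$ w.h.p. Otherwise, \eqref{kept} gives $|Y_i-Y_i^\circ|^2\le C_2\varepsilon p$ for each kept observation, with $C_2$ independent of $\varepsilon$. By Lemma~\ref{pop}, the second moment matrix of $Y_i-Y_i^\circ$ given $O$ is at most $C\pi_0I$ w.h.p. Apply Lemma~\ref{count}, with a fixed $k>1/(\gamma-5\delta)$, to the vectors $(Y_i-Y_i^\circ)/\sqrt{C_2\varepsilon p}$, set to zero when longer than one. It gives $\|D(Y-Y^\circ)\|^2\le kC_2\varepsilon p$ w.h.p. With \eqref{DR}, this yields $\lambda_1(\brho_n^{(\varepsilon)})\le\Lambda_0+C\sqrt\varepsilon$ w.h.p.

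For the lower bound, let $D_r$ be the diagonal projection onto the regular observations. W.h.p.\ $\|DR\|\ge\|D_rR\|$, and \eqref{DR} also holds for $D_r$. Sign changes of the rows do not affect $D_r$, so the argument for \eqref{centre} gives $\|D_rJD_rY\|\ge\{1-o_P(1)\}\|D_rY\|$. Finally, $\|D_rY\|^2/n=\lambda_1(W_r)\ge\Lambda_0-o_P(1)$.
\end{proof}

\end{document}
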